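# Which Symmetries Make the Workflow Satisfiability Problem Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The workflow satisfiability problem (WSP) asks for an assignment of $n$ users to $k$ steps that respects given authorisations and constraints. It is W[1]-hard with parameter $k$, but fixed-parameter tractable (FPT) if the constraints are invariant under all permutations of the users. We determine how much of this symmetry is needed.

Let $\mathcal G$ be any class of finite permutation groups, given by generators. We allow all constraints invariant under a group in $\mathcal G$, and arbitrary authorisations. Call $\mathcal G$ *tame* if two conditions hold for every fixed $r$: there are $n^{o(1)}$ orbits on $r$-tuples, and fixing $r$ users shrinks an orbit by at most a factor $n^{o(1)}$ more than fixing the best one of them. For tame classes, one deterministic algorithm counts the valid plans in time $f(k)N^{O(1)}$, where $N$ is the input size and $f$ is not claimed to be computable. For all other classes there is no FPT algorithm, assuming the non-uniform almost-everywhere form of $\mathrm{FPT}\ne\mathrm{W[1]}$. The analysis of the algorithm uses the classification of finite simple groups.

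## 1 Introduction

An organisation that runs a business process has to assign a user to each of its steps. Authorisations say who may perform a step, and constraints restrict the combinations of users. The Workflow Satisfiability Problem (WSP) asks whether all these requirements can be met.

**Example:** A company has $p$ sites and $q$ professions, with one employee for each combination. An order must be approved at the site where it was raised, and audited at another site by someone of the approver's profession. Swapping two employees can turn a legal assignment into an illegal one. Renaming the sites or the professions cannot, so the rules are invariant under $\mathrm{Sym}(p)\times\mathrm{Sym}(q)$. Is this enough symmetry for an efficient algorithm? We answer this question for every permutation group.

### 1.1 General-case Workflow Satisfiability Problem

Wang and Li [1] proposed the number $k$ of steps as a parameter and showed that WSP is W[1]-hard. Since then, a main aim of the area has been to find broad families of constraints for which WSP is fixed-parameter tractable (FPT), with no restriction on the authorisations.

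### 1.2 Special cases of WSP

Cohen et al. [2] proved that WSP is FPT for *user-independent* (UI) constraints, those invariant under all permutations of the users. Pattern-based methods make this case practical [3]. Crampton et al. [4] extended the result to *class-independent* constraints, which may refer to a hierarchy of departments of bounded depth.

Karapetyan and Gutin [5] handle further constraints by absorbing them into the authorisations. With $\ell$ constraints of *branching factor* at most $m$, this multiplies the running time by $m^\ell$. Their examples still have much symmetry: they refer to a few named users, to a set of super users, or to departments. All these results are sufficient conditions, and leave open how far symmetry can take us.

Jonsson et al. [6] give dichotomies for constraint problems with few variables in a different setting, where constraints come from a finite base language through unary maps. Ben-David et al. [7] study quantum query complexity according to the symmetry group of the problem.

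### 1.3 This work

For a permutation group $G$ on the users, we call a constraint *$G$-independent* if it is invariant under $G$. The contributions of this paper are as follows:

- A condition on orbit sizes, *tameness*, under which WSP with any number of $G$-independent constraints, of any scope, is FPT. Here we do not require a computable dependence on $k$.
- A reduction from Clique for every class of groups that is not tame. Under hypothesis (H) of Section 2, tameness is therefore necessary and sufficient.
- A rank bound for invariant relations of tame groups (Theorem 2). It lets us replace a constraint by a short *signed* sum of products of smaller constraints, where [5] uses a disjunction of authorisations.

Tameness is a quantitative, finite analogue of the conditions that characterise monadically stable and monadically NIP theories [8], [9]. Groups with boundedly many orbits on tuples were described by Cherlin and Hrushovski [10]. We do not use these results, and our groups may have unboundedly many orbits and levels. We borrow the logarithmic limits from pseudofinite dimension [11] and the recursion along block systems from Luks [12]. Lemma 6 uses tensor powers as in the Welch bounds [13].

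## 2 Parametrised complexity and permutation groups

We call a problem FPT if one algorithm solves it in time $f(k)N^{c}$, where $N$ is the input size and $c$ is a constant. Since our classes of groups are arbitrary, we do not require $f$ to be computable. An arbitrary class may also have hard members only at very sparse degrees, and they may be difficult to construct. We therefore use the non-uniform almost-everywhere form of $\mathrm{FPT}\neq\mathrm{W[1]}$:

**(H)** For every $c$ there is $k$ such that, for all sufficiently large $m$, $k$-Clique on $m$-vertex graphs has no circuit of size $m^c$.

For a group $\Gamma$ and a tuple $x$, we write $\Gamma x$ for the orbit and $\Gamma_x$ for the pointwise stabiliser. A *quotient* of an orbit is a block system with the induced action. A group is a *giant* on $Z$ if it induces $\mathrm{Alt}(Z)$ or $\mathrm{Sym}(Z)$. Given generators, one can compute orders, stabilisers of tuples, block systems and preimages under induced actions in polynomial time. One can likewise test whether two tuples lie in the same orbit [14].

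Besides the theorems of Clifford, Schur and Witt, we use the following results.

**(F1)** [15, Theorem 5.2A] Fix $j$ and let $|Z|$ be sufficiently large. If $L\le \mathrm{Sym}(Z)$ has index at most $|Z|^j$, then there is a unique set $\Delta$ of at most $j$ points with $\mathrm{Alt}(Z\setminus\Delta)\le L\le \mathrm{Sym}(\Delta)\times\mathrm{Sym}(Z\setminus\Delta)$. We call $\Delta$ the *support* of $L$.

**(F2)** (Bochert; see [15]) A primitive subgroup of $\mathrm{Sym}(m)$ that is not a giant has index at least $\lfloor (m+1)/2\rfloor!$.

**(F3)** (See [16].) All but finitely many non-abelian finite simple groups are alternating or of Lie type. For Lie type of bounded rank, the order is polynomial in the index of any proper subgroup.

**(F4)** (Burness [17]; see also [18, Section 3].) Let $T$ be a simple classical group. A maximal subgroup of index less than $|T|^{1/5}$ is reducible on the natural module, or is $O^\pm_d(q)$ in $T=\mathrm{Sp}_d(q)$ with $q$ even.

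**(F5)** (Dvořák [19]; see also [20].) For every $\varepsilon>0$ there are $\ell$ and $\alpha>0$ with the following property. Every graph with $\nu$ vertices, $\nu$ sufficiently large, and minimum degree at least $\nu^\varepsilon$ contains a subdivision of a complete graph on at least $\nu^\alpha$ vertices, with all paths of length at most $\ell$.

## 3 WSP with symmetric constraints and its complexity

An instance of WSP consists of a set $S$ of $k$ steps, a set $U$ of $n$ users, authorisation lists $A(s)\subseteq U$, and constraints. A constraint is a pair $(S',\Theta)$ with scope $S'\subseteq S$ and $\Theta\subseteq U^{S'}$. A plan $\pi:S\to U$ is *authorised* if $\pi(s)\in A(s)$ for all $s$, and *eligible* if $\pi|_{S'}\in\Theta$ for all constraints. It is *valid* if it is both. As in [5], eligibility is assumed to be testable in polynomial time.

For $G\le\mathrm{Sym}(U)$, a constraint is *$G$-independent* if $g\circ\theta\in\Theta$ for all $g\in G$ and $\theta\in\Theta$. An input of $\mathrm{WSP}(\mathcal G)$ consists of generators of some $G\in\mathcal G$ and an instance whose constraints are all $G$-independent. The authorisations are arbitrary.

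The orbits of $G$ on plans play the role of patterns. Let $p_r(G)$ be the number of orbits on $U^r$, and define the *crossing factor*

$$\chi_r(G)=\max_{c,a_1,\dots,a_r\in U}\ \frac{\min_i |G_{a_i}c|}{|G_{a_1\dots a_r}c|}.$$

It measures how much more $r$ users reveal about another user than the most informative one of them. The class $\mathcal G$ is **tame** if, for every fixed $r$, both $p_r(G)$ and $\chi_r(G)$ are $n^{o(1)}$ as the degree $n$ of $G\in\mathcal G$ grows.

### 3.1 Examples

In these examples $r\ge2$ is fixed.

**Roles.** For $\mathrm{Sym}(U_1)\times\dots\times\mathrm{Sym}(U_t)$ we have $\chi_r=O(1)$ and $p_r=\Theta(t^r)$. Such groups form a tame class exactly when $t=n^{o(1)}$.

**Hierarchies.** Let the users be the leaves of a rooted tree in which vertices on the same level have the same number of children, at least two. The automorphism group has $\chi_r=O(1)$ and $p_r=(\log n)^{O(1)}$. These groups are tame, whatever the depth.

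**Matrix organisations.** The example of Section 1 has $p_r=O(1)$ and $\chi_r=\Theta(\min(p,q))$. It is tame exactly when $\min(p,q)=n^{o(1)}$. So few patterns are not enough.

**Layered attributes.** Let $V_1=\{1,2\}$ and $V_{i+1}=V_i\times V_i$ for $i<d$. A user chooses one of $m^{1/|V_i|}$ values for each attribute in each $V_i$, so $n=m^d$. Two users agree on $v\in V_1$ if their values are equal. They agree on $(v,v')$ if their values are equal and they agree on both $v$ and $v'$. Let $G$ consist of the permutations that preserve all these relations.

If two users agree on a fraction $\alpha_i$ of $V_i$, then $\alpha_{i+1}\le\alpha_i^2$. Give each layer weight one, and consider the last layer in which one of $r$ agreement sets has density at least $1/2$. That set misses weight at most $2$ up to this layer, and each set has weight at most $1$ after it. Hence $\chi_r=O_d(m^{r+2})$, while $p_r=O_d(1)$. The class is tame if $d$ grows slowly enough, although every layer contains crossing equivalence relations.

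### 3.2 The dichotomy

**Theorem 1.** *Let $\mathcal G$ be a class of finite permutation groups.*

*(a) If $\mathcal G$ is tame, then the valid plans of an instance of $\mathrm{WSP}(\mathcal G)$ can be counted deterministically in time $f(k)N^c$. Neither the algorithm nor $c$ depends on $\mathcal G$.*

*(b) If $\mathcal G$ is not tame, then there are $\alpha>0$ and groups $G\in\mathcal G$ of infinitely many degrees $n$ with the following property. Given advice of polynomial size depending only on $G$, $k$-Clique on at most $n^\alpha$ vertices reduces in polynomial time to WSP with $O(k^2)$ steps and $G$-independent constraints of bounded scope.*

**Corollary 1.** *Assuming (H), $\mathrm{WSP}(\mathcal G)$ is FPT if and only if $\mathcal G$ is tame.*

*Proof.* In case (b), an FPT algorithm would give circuits of size $f'(k)m^{c'}$ for $k$-Clique, for all $k$ and infinitely many $m$. ∎

If each of the degrees in (b) is polynomially bounded in the previous one, then (b) says that $\mathrm{WSP}(\mathcal G)$ is W[1]-hard under non-uniform reductions.

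## 4 Hardness for classes that are not tame

For a group $\Gamma$ and tuples $x,y$, put

$$h(x)=\log_n|\Gamma x|,\qquad h(x|y)=\log_n|\Gamma_yx|=h(xy)-h(y),\qquad I(x;y)=h(x)-h(x|y).$$

Note that $I$ is symmetric and non-negative.

*Proof of Theorem 1(b).* There are $r$ and $\varepsilon>0$ such that $p_r(G)\ge n^\varepsilon$ or $\chi_r(G)\ge n^\varepsilon$ for groups of arbitrarily large degree.

In the first case, name the vertices of the input graph by distinct orbits on $U^r$. Take $k$ groups of $r$ steps, and require the orbits of any two groups to name adjacent vertices. These constraints are $G$-independent and have scope $2r$.

In the second case, let $\gamma=\varepsilon/r$. There are users $a,b,c$ and a tuple $D$ of length at most $r-2$ with

$$h(c|abD)\le\min\{h(c|aD),h(c|bD)\}-\gamma.$$

Otherwise induction on $t$ would give $h(c|a_1\dots a_t)\ge\min_i h(c|a_i)-(t-1)\gamma$ for $t\le r$.

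From now on compute $h$ and $I$ in $\Gamma=G_D$. Let $\mu$ be the least of $I(a;b)$, $I(a;c)$ and $I(b;c)$. Since $I(a;bc)=I(a;b)+h(c|b)-h(c|ab)$, and similarly for $b$ and $c$, we have

$$I(a;bc),\ I(b;ac),\ I(c;ab)\ \ge\ \mu+\gamma. \tag{1}$$

This is symmetric in $a,b,c$, so we may assume that $\mu=I(a;b)$.

*A dense graph whose edges are named by users.* Let $O=\Gamma(a,b,c)$ and $M=\lceil n^{\mu+\gamma/4}\rceil\le n$. Choose $a_1,\dots,a_M\in\Gamma a$ and $b_1,\dots,b_M\in\Gamma b$ uniformly and independently. The pair $(a_i,b_j)$ lies in $\Gamma(a,b)$ with probability $n^{-\mu}$. In that event, choose $c_{ij}$ uniformly subject to $(a_i,b_j,c_{ij})\in O$. Call $ij$ *good* if no other pair $i'j'$ has $(a_{i'},b_{j'},c_{ij})\in O$.

Given that $c_{ij}$ is defined, $ij$ fails to be good with probability at most

$$(M-1)\left(n^{-I(a;bc)}+n^{-I(b;ac)}\right)+(M-1)^2n^{-\mu-I(c;ab)},$$

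which is $o(1)$ by (1). So for some choice, the good pairs form a bipartite graph with $2M$ vertices and at least $Mn^{\gamma/4}/2$ edges. Non-isolated vertices on the same side are distinct users.

We can force two steps to be assigned the ends of an edge in any chosen set $E$ of good pairs. Authorise the $a_i$ for one step and the $b_j$ for the other. Add a step with list $\{c_e:e\in E\}$, and steps with singleton lists for $D$. Then require the whole tuple to lie in the $G$-orbit of $(D,a,b,c)$.

*Encoding Clique.* The graph has a subgraph of minimum degree at least $n^{\gamma/4}/4$. By (F5), it contains a subdivision of a complete graph with paths of length at most $\ell$, where $\ell$ is an even constant. Keep the branch vertices on one side, at least $n^\alpha$ of them for some $\alpha>0$, and identify the vertices of the input graph with them. These data, together with generators of $G$, are the advice.

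For every input edge $uv$ with $u<v$, extend the path from $u$ to $v$ to a walk of length exactly $\ell$ by initially moving back and forth along its first edge. Let $E_i$ be the set of $i$th edges of these walks. Take $k$ steps, and join each to every later one by a chain of $\ell$ links. Force the $i$th link into $E_i$.

Consider an assignment to a chain that starts at $u$. By induction, its $i$th vertex is the $i$th vertex of one of the walks from $u$. Indeed, a subdividing vertex lies on only one walk, and a branch vertex in a position before $\ell$ is the start of its walk. So the chain ends at a neighbour of $u$. Conversely, a clique listed in increasing order gives a valid plan. ∎

## 5 Properties of tame groups

### 5.1 Small and large quantities

Fix a sequence of integers $n\to\infty$ and a non-principal ultrafilter on its index set. Every group, point and module below is a sequence. Statements are meant to hold on a set in the ultrafilter, and limits and asymptotic notation refer to it. Tuples have fixed length, and the sets acted on have size $n^{O(1)}$.

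For $x\ge1$ put $\delta(x)=\lim\log_n x$. Call $x$ *small* if $\delta(x)=0$, and *large* otherwise. Sets and modules are small or large according to their size or dimension. From now on $h$ and $I$ denote the limits of the quantities of Section 4.

A bound that holds for all sequences holds for the sequence of worst cases, and is therefore uniform. In particular, a sum of a small number of terms, each choice of which is small, is small.

An action of $\Gamma$ is *tame* if:

- **(T1)** for every $r$, the number of orbits on $r$-tuples is small;
- **(T2)** $h(c|a_1\dots a_r)=\min_ih(c|a_i)$ for all points $c,a_1,\dots,a_r$.

Any sequence of groups of growing degree $n$ from a tame class is tame in this sense. Tameness passes to invariant subsets.

By (T1), $\Gamma_D$ has a small number $p$ of orbits on $r$-tuples. If $x$ is uniform in a set $\Sigma$ of $r$-tuples, then $|\Sigma\cap\Gamma_Dx|\ge|\Sigma|/(p\log n)$ with probability at least $1-1/\log n$. We then call $x$ *generic* over $D$. Finitely many such events can hold at once.

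### 5.2 Subgroups and quotients

**Lemma 1.** *Let $\Gamma$ be tame.*

*(a) $I(a;b)\ge\min\{I(a;c),I(b;c)\}$ for all points $a,b,c$.*

*(b) Stabilisers of tuples and subgroups of small index are tame.*

*(c) The action remains tame if a quotient of an orbit is added to it.*

*Proof.* (a) Expanding $h(abc)$ in two orders and using (T2) gives

$$I(a;b)+\max\{I(a;c),I(b;c)\}=I(a;c)+\max\{I(a;b),I(b;c)\}.$$

This rules out $I(a;b)<I(a;c)\le I(b;c)$. The other case is symmetric.

(b) By (T2), $h(c|Da_1\dots a_r)=\min_i h(c|Da_i)$. A subgroup of small index has the same function $h$. In both cases (T1) is clear.

(c) Regard each point $z_i$ of the enlarged set as a block $B_i$, possibly a singleton. Property (T1) is clear. Choose independent uniform $u_i\in B_i$ so that all subtuples $u_J$ are generic in $\prod_{i\in J}B_i$. Then $h(u_J)=h(z_J)+\sum_{i\in J}\delta|B_i|$. So (T2) for the $u_i$ gives (T2) for the $z_i$. ∎

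**Lemma 2.** *Let $\Gamma$ be tame and $K\trianglelefteq\Gamma$.*

*(a) $\delta|K_Dc|=\min\{\delta|Kc|,h(c|D)\}$ for every tuple $D$ and point $c$.*

*(b) $K$ is tame on any union of a small number of its orbits.*

*(c) If $K'\trianglelefteq\Gamma$ commutes with $K$, then for every point $c$ one of $Kc$ and $K'c$ is small.*

*Proof.* (a) The upper bound is trivial. Let $E=(D,c)$, and choose $g\in K$ so that $gD\in KD$ and $gc\in Kc$ are generic over $E$. As $K$ is normal, $\Gamma_E$ preserves $KE$. By (T2),

$$\delta|KE|\ge h(gE|E)=h(gD|E)+\min\{h(gc|E),h(gc|gD)\}\ge\delta|KD|+\min\{\delta|Kc|,h(c|D)\}.$$

Now use $|KE|=|KD|\,|K_Dc|$.

(b) Property (T2) follows from (a). Also by (a), the intersection of $Kc$ with a $\Gamma_D$-orbit splits into a small number of $K_D$-orbits. So $K_D$ has a small number of orbits on $Kc$, and (T1) follows by induction on $r$.

(c) Take $c'\in K'c$ generic over $c$, so that $h(c'|c)\ge\delta|K'c|$. The group $K_c$ fixes $c'$, and $|Kc'|=|Kc|$. By (a), $\min\{\delta|Kc|,h(c'|c)\}=0$. ∎

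### 5.3 Simple groups

**Lemma 3.** *If $2\le j=o(m)$ and $\binom mj$ is large, then $\mathrm{Alt}(m)$ is not tame on $j$-subsets.*

*Proof.* As $(m/j)^j\le n^{O(1)}$, we have $j=o(\log n)$. Take disjoint $j$-sets $a,b$, and let $c$ have $\lceil j/2\rceil$ points in $a$ and the rest in $b$. Then $h(c|ab)\le\delta(4^j)=0$. But $h(c|a)$ and $h(c|b)$ are at least $\delta\binom{m-j}{\lfloor j/2\rfloor}\ge\frac13\delta\binom mj>0$. ∎

**Lemma 4.** *If $\mathrm{Alt}(m)$ is tame and transitive on a large set $Y$, then $m$ is large.*

*Proof.* Fix $y\in Y$ with stabiliser $L$.

We first show that $2^m$ is large. Suppose not. As a set $J$ grows from $\emptyset$ to $[m]$ one point at a time, the orbit $\mathrm{Alt}(J)y$ grows by factors at most $m$. So $\delta|\mathrm{Alt}(J)y|=\frac12\delta|Y|$ for some $J$. The subgroup $\mathrm{Alt}(J)\times\mathrm{Alt}([m]\setminus J)$ has small index. Hence it is tame, and its second factor also has a large orbit on $y$. This contradicts Lemma 2(c).

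Thus $|Y|=2^{O(m)}$. Suppose now that $m$ is small.

*Case 1: $L$ preserves a partition of $[m]$ into boundedly many parts, two of which, $J$ and $J'$, have size $\Omega(m)$.* The orbit of this partition is a quotient of $Y$. By Lemma 1, the subgroup fixing every part is tame on that orbit. Exchange about half of the smaller of $J,J'$ with as many points of the other. Both $\mathrm{Alt}(J)$ and $\mathrm{Alt}(J')$ have orbits of size $2^{\Omega(m)}$ on the resulting partition. This contradicts Lemma 2(c).

*Case 2: there is no such partition.* Then $L$ has an orbit $\Sigma$ whose complement $\Delta$ has size $j=o(m)$. The group induced on $\Sigma$ has index at most $2|Y|=2^{O(m)}$ in $\mathrm{Sym}(\Sigma)$. A system of $s$ blocks with $1<s<|\Sigma|$ forces index at least $(s!)^{|\Sigma|/s-1}\ge(s/e)^{|\Sigma|/2}$. Then $s$ would be bounded, which is Case 1.

So the induced group is primitive, and is a giant by (F2). The kernel of $L$ on $\Delta$ is normal and has index at most $j!$, so it contains $\mathrm{Alt}(\Sigma)$.

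If $\binom mj$ is large, then $j\ge2$, and the quotient of $Y$ formed by the $j$-subsets contradicts Lemma 3. Otherwise $\mathrm{Alt}(\Delta)\times\mathrm{Alt}(\Sigma)$ has small index. Then $\mathrm{Alt}(\Delta)$ is tame on the large orbit $\mathrm{Alt}(\Delta)y$, by Lemma 2(b). But $2^j\le\binom mj$ is small, contrary to the first part of the proof. ∎

**Lemma 5.** *No simple group of Lie type is tame and transitive on a large set $Y$.*

*Proof.* Suppose that $T$ is. By (T1), $\delta|T|\ge r\,\delta|Y|$ for all $r$, so $|Y|=|T|^{o(1)}$. By (F3), $T$ is classical with natural module $V=\mathbb F_q^d$, where $d\to\infty$. In even characteristic we treat odd-dimensional orthogonal groups as symplectic.

Let $\hat T\le\mathrm{GL}(V)$ be the corresponding quasisimple group. Let $\mathrm{Iso}(V)$ be the isometry group of the associated sesquilinear form. This is the zero form in the linear case, and the polar form in the orthogonal case. Then $\hat T$ has index $q^{O(d)}$ in $\mathrm{Iso}(V)$, and $|\mathrm{Iso}(V)|=q^{\beta d^2+O(d)}$, where $\beta\in\{\frac12,1\}$ depends only on the type.

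By Witt's theorem, the $\hat T$-orbit of $t\le d/10$ independent vectors consists of all independent $t$-tuples on which the forms take the same values. Its size lies between

$$q^{t(d-2t-2)}\quad\text{and}\quad q^{td}. \tag{2}$$

The lower bound is clear in the linear case. Otherwise, note that each vector in turn can be changed by any singular vector orthogonal to a non-degenerate subspace of dimension at most $2t$ containing it and the earlier vectors.

Call a subgroup of $\mathrm{Iso}(V)$ *ample* if its index is $q^{o(d^2)}$. We need two facts.

(i) *An invariant subspace of an ample group has dimension or codimension $o(d)$.* If its dimension $j$ lies between $\varepsilon d$ and $(1-\varepsilon)d$, take $t=\lfloor\varepsilon d/10\rfloor$ independent vectors in it. By (2), the index is at least $q^{t(d-j-2t-2)}=q^{\Omega(d^2)}$.

(ii) *An irreducible ample group contains the derived group $\mathrm{Iso}(V)'$, or is $\Omega_d^\pm(q)$ or $O^\pm_d(q)$ in $\mathrm{Sp}_d(q)$ with $q$ even. In particular, its index is $q^{O(d)}$.* By (i) and Clifford's theorem, its ample normal subgroups are irreducible. Apply (F4) to its intersection with $\mathrm{Iso}(V)'$ and then, if necessary, to its intersection with $\Omega^\pm_d(q)$.

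The stabiliser $L\le\hat T$ of a point of $Y$ is ample. By (i), it has a unique largest invariant subspace $W$ of dimension at most $d/4$, and a unique smallest invariant subspace $W'$ of codimension at most $d/4$. If the form is non-zero, then $W'=W^\perp$. In the linear case we may pass to the dual, and so assume $j:=\dim W\ge\operatorname{codim}W'$. Note that $j=o(d)$.

The section $\bar V=W'/(W\cap W')$ is irreducible, has dimension $e\ge d-2j$, and carries a form of the same kind as $V$. The kernel of $L$ on $\bar V$ has order at most $q^{d^2-e^2}$, so the image of $L$ is ample in $\mathrm{Iso}(\bar V)$. By (ii),

$$|Y|\le q^{O(d)}|\mathrm{Iso}(V)|/|\mathrm{Iso}(\bar V)|=q^{O((j+1)d)}. \tag{3}$$

Suppose that $j=0$. Since $L$ has unbounded index in $\hat T$, fact (ii) shows that $\hat T$ is symplectic and that $\Omega^\pm_d(q)$ has index at most two in $L$. By Lemma 1(b), $\Omega^\pm_d(q)$ is tame on $Y$, so it has a large orbit. Replace $T$ by this orthogonal group. We may therefore assume that $j\ge1$.

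The orbit $\hat TW$ is a quotient of $Y$, and $\kappa=\delta(q^{jd})$ is positive and finite by (2) and (3). In particular $q^{j^2}$ is small. By (2), a tuple of subspaces in this orbit whose sum has dimension $t$ has $h=\kappa\lim t/j$.

Take isometric embeddings $\phi_1,\dots,\phi_4$ of $W$ with independent, mutually orthogonal images $W_1,\dots,W_4$. Let $\lambda_1=1$. Let $(\lambda_2,\lambda_3,\lambda_4)\ne0$ solve $\lambda_2^2+\lambda_3^2+\lambda_4^2=0$ over the prime field. Then $\sum\lambda_i\phi_i$ is an isometric embedding, and its image $W_0$ meets every $W_i$ trivially. So $h(W_0|W_i)=\kappa$ for $i=1,\dots,4$, while $h(W_0|W_1\dots W_4)=0$. This contradicts (T2). ∎

**Proposition 1.** *(a) If a direct product of isomorphic simple groups is tame and transitive on a large set, then the factors are $\mathrm{Alt}(m)$ with $m$ large.*

*(b) A tame primitive group on a large set is a giant.*

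*Proof.* (a) Let $Y$ be the set. By Lemma 2(c), the group is not abelian. Suppose that every factor has small orbits. Adding the factors one at a time, we find a subproduct whose orbits have $\delta=\frac12\delta|Y|$. The complementary subproduct also has large orbits, contrary to Lemma 2(c). So some factor has a large orbit, on which it is tame. Apply (F3) and Lemmas 4 and 5.

(b) We may assume that the action is faithful. A minimal normal subgroup $K$ is transitive, and is tame by Lemma 2(b). Its simple factors are conjugate, so all of them have large orbits. By Lemma 2(c) there is only one, so $K=\mathrm{Alt}(m)$ with $m$ large.

The map sending a point $z$ to the support of $K_z$ is equivariant and not constant. By primitivity it is injective. So the action is on $j$-subsets with $j$ bounded, and $j=1$ by Lemma 3. ∎

### 5.4 Rank of invariant relations

In this section $\Gamma$ is tame on a set $U$ of size $n$. Two orbits $X,Y$ on tuples are *far* if $I(x;y)=0$ for all $x\in X$ and $y\in Y$. By (T2), this holds as soon as $I(c;c')=0$ for all entries $c$ of tuples in $X$ and $c'$ of tuples in $Y$.

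Every non-empty invariant relation between far orbits has density $n^{-o(1)}$. Dense relations can have full rank in general, but we show that these have small rank. Modules are complex and unitary. The number of irreducible summands of $\mathbb C[X]$ is at most the number of orbits on $X^2$.

**Lemma 6.** *Let $X$ and $Y\subseteq U$ be far orbits, and let $\rho$ be an irreducible submodule of $\mathbb C[X]$. If $\rho$ has a small non-zero subspace $W$ invariant under $\Gamma_{y_0}$ for some $y_0\in Y$, then $\rho$ is small.*

*Proof.* Suppose that $\rho$ is large. Put $w=\dim W$ and $W_{gy_0}=gW$. For $K\trianglelefteq\Gamma$, the irreducible constituents of $\rho|_K$ are conjugate under $\Gamma$. Let $d(K)$ be their dimension.

**Claim 1.** *If $K$ has a small number of orbits on $Y$, then $\delta\,d(K)=\delta\dim\rho$.*

The module $\rho$ is a summand of the module induced from $W$. So $\dim\mathrm{End}_K(\rho)$ is at most $w^2$ times the number of $K$-orbits on $Y^2$. This is small by Lemma 2(b). Hence $\rho|_K$ has a small number of summands.

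**Claim 2.** *If $d(K)$ is large, then $K$ has a small number of orbits on $Y$.*

Suppose that the number of orbits is large. They all have the same size. For an isomorphism type $\theta$ of constituent of $\rho|_K$, let $Y_\theta$ be the set of $y$ such that $W_y$ has a non-zero projection to the $\theta$-isotypic component. It is $K$-invariant. It is non-empty because the $W_y$ span $\rho$.

Fix $x\in X$, and consider the types $\theta$ that also occur in $\mathbb C[Kx]$. There is at least one, and their number is small by Lemma 2(b). The union of their sets $Y_\theta$ is $\Gamma_x$-invariant. As $X$ and $Y$ are far, one of these types has $\delta|Y_\theta|=\delta|Y|$. Fix it. Then $Y_\theta$ contains a large number of $K$-orbits.

Call two $K$-orbits in $Y$ *adjacent* if they contain points $y,y'$ with $|\Gamma_yy'|<|Ky'|$. By Lemma 2(a), such a $\Gamma_y$-orbit splits into a small number of $K_y$-orbits. There are a small number of $\Gamma_y$-orbits, and $y$ can be chosen freely within its $K$-orbit. So the adjacency graph has small degree. Hence $Y_\theta$ contains pairwise non-adjacent orbits $Y_1,\dots,Y_M$ with $M$ large.

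For each $i$, choose a $K$-homomorphism $f_i:\rho\to\theta$ that is non-zero on $W_y$ for one, and hence every, $y\in Y_i$. For $y\in Y_i$, let $P_y$ be the orthogonal projection of $\theta$ onto $f_i(W_y)$. Then $P_{gy}=gP_yg^{-1}$ for $g\in K$.

Let $y\in Y_i$ and $l\ne i$. By Schur's lemma, the average of $\operatorname{tr}(P_yP_{y'})$ over $y'\in Y_l$ is at most $w^2/d(K)$. These traces are non-negative and constant on $K_y$-orbits. By non-adjacency and Lemma 2(a), each $K_y$-orbit in $Y_l$ has $\delta=\delta|Y_l|$. Therefore

$$\operatorname{tr}(P_yP_{y'})\le d(K)^{-1/2}\qquad\text{for all }y'\in Y_l.$$

Fix an integer $s$ with $d(K)^{s/2}\ge n^3$, and let $Q_i$ be the average of $P_y^{\otimes s}$ over $y\in Y_i$. Then $\operatorname{tr}(Q_i^2)\ge1/n$, and $0\le\operatorname{tr}(Q_iQ_l)\le n^{-3}$ for $i\ne l$. As $M\le n$, the Gram matrix is strictly diagonally dominant. So $Q_1,\dots,Q_M$ are linearly independent elements of $\mathrm{End}_K(\theta^{\otimes s})$.

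But $\theta$ occurs in $\mathbb C[Kx]$, so the dimension of this space is at most the number of $K$-orbits on $(Kx)^{2s}$. That number is small by Lemma 2(b). This proves Claim 2.

Now take a chief series of $\Gamma$, and in it a factor $K/K'$ with $d(K')<\sqrt{\dim\rho}\le d(K)$. By Claim 2, $K$ has a small number of orbits on $Y$. By Claim 1, $\delta\,d(K)=\delta\dim\rho$, and $K'$ has a large number of orbits on $Y$.

So for $y\in Y$, the group $K/K'$ acts transitively on the large set of $K'$-orbits in $Ky$. This action is tame by Lemmas 1(c) and 2(b). By Proposition 1(a), $K/K'=T_1\times\dots\times T_t$ with $T_i\cong\mathrm{Alt}(m)$ and $m$ large.

We also have $Kx\ne K'x$ for $x\in X$. Otherwise a constituent of $\rho|_K$ would lie in $\mathbb C[K'x]$. This module has a small number of $K'$-summands, which would give $\delta\,d(K')=\delta\,d(K)$.

Let $Z$ be the disjoint union of the natural domains of the $T_i$. Conjugation gives a transitive action of $\Gamma$ on $Z$. For $v\in X\cup Y$, the group $L_v=K_vK'/K'$ is a proper subgroup of $K/K'$ of index $n^{O(1)}=m^{O(1)}$. Let $Z_v$ be the union of the supports of the groups $L_v\cap T_i$. It is non-empty, and $Z_{gv}=gZ_v$.

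The set $Z_v$ has bounded size. Indeed, $L_v$ preserves each support, so every non-empty support contributes a factor at least $m$ to the index of $L_v$.

Fix $x\in X$. The set $\{y\in Y:Z_x\cap Z_y\ne\emptyset\}$ is non-empty and $\Gamma_x$-invariant, and its density in $Y$ is $O(1/m)$. Its members satisfy $I(x;y)\ge\delta(m)>0$. This contradicts the assumption that $X$ and $Y$ are far. ∎

**Theorem 2.** *Let $\Gamma$ be tame and let $X,Y$ be far orbits on tuples. Then every $\Gamma$-invariant matrix indexed by $X\times Y$ has small rank.*

*Proof.* The matrix is a homomorphism $\mathbb C[Y]\to\mathbb C[X]$. Its image is a sum of a small number of irreducible modules, each occurring in both. Let $\rho$ be one of them.

Take $y=(y_1,\dots,y_s)\in Y$ and put $\Gamma_j=\Gamma_{y_1\dots y_j}$. The module $\rho$ has a non-zero $\Gamma_y$-fixed vector. By projecting it repeatedly, we obtain $\rho=\rho_0\supseteq\dots\supseteq\rho_s$, where $\rho_j$ is an irreducible $\Gamma_j$-module with a non-zero $\Gamma_y$-fixed vector. In particular $\dim\rho_s=1$.

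Each $\rho_j$ embeds in $\mathbb C[X']$ for some $\Gamma_j$-orbit $X'\subseteq X$. For the tame group $\Gamma_j$, the orbits $X'$ and $\Gamma_jy_{j+1}$ are far. By Lemma 6 with $W=\rho_{j+1}$, if $\rho_{j+1}$ is small then so is $\rho_j$. Hence $\rho$ is small. ∎

## 6 Handling $G$-independent constraints

Eligibility is constant on each orbit of plans. It is therefore enough to count the authorised tuples in one orbit. Let $n\ge2$, and put $\eta=1/k$ and $R=\lceil n^\eta\rceil$.

### 6.1 The algorithm

Algorithm 1 takes a group $\Gamma\le G$ and a $\Gamma$-orbit $O$ of tuples indexed by some of the steps. Orbits are given by representatives. All choices in line 3 are made deterministically from $\Gamma$ and $B$.

> **Algorithm 1:** $\mathrm{Count}(\Gamma,O)$ returns the number of authorised tuples in $O$.
>
> 1. If the tuples have length one, count directly.
> 2. *Split.* For each partition of the coordinates into two non-empty sets, let $X,Y$ be the projections of $O$, and let $F$ be the $0/1$ matrix of $O\subseteq X\times Y$. If some such $F$ has rank at most $R$, return the value (4) below.
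> 3. *Descend.* Let $B$ be the orbit formed by the first entries of $O$. Find a block system $Z$ of $B$, with $|Z|\ge2$, on which $\Gamma$ is primitive. If $|Z|>R^2$ and $\Gamma$ is a giant on $Z$, divide $Z$ into $R$ parts as equally as possible (a *giant step*). Otherwise divide $Z$ into singletons.
> 4. For each part $P$, with setwise stabiliser $\Gamma_P$, call $\mathrm{Count}(\Gamma_P,O')$ for every $\Gamma_P$-orbit $O'\subseteq O$ whose first entries lie in $\bigcup P$. Return the sum.

If $|B|=1$, then line 2 succeeds with rank one. Each descent shrinks $B$ by a factor at least $3/2$. So the algorithm terminates.

We now describe the split. Let $Q(x,x')=\sum_yF(x,y)F(x',y)$. The summand is constant on the orbits of $\Gamma_{xx'}$, so $Q(x,x')$ can be computed by listing these orbits with their sizes. Orbits on tuples can be listed with polynomial delay by fixing one entry at a time.

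To find a basis of the row space, start with the row of any $x_1\in X$. Apply the generators of $\Gamma$ to the tuples chosen so far, and keep a new tuple whenever the Gram matrix $M=(Q(x_i,x_j))$ stays non-singular. Either more than $R$ rows are found, or their span becomes $\Gamma$-invariant and so contains every row. In the latter case,

$$F(x,y)=\sum_{i,j}Q(x,x_i)\,(M^{-1})_{ij}\,F(x_j,y).$$

Hence the number of authorised tuples in $O$ is

$$\sum_{i,j}\Big(\sum_{x\in X\text{ authorised}}Q(x,x_i)\Big)(M^{-1})_{ij}\Big(\sum_{y\in Y\text{ authorised}}F(x_j,y)\Big). \tag{4}$$

The summands in the two brackets are constant on the orbits of $\Gamma_{x_i}$ and $\Gamma_{x_j}$, respectively. We evaluate each of these at most $2R$ brackets by one call of Count for each orbit.

Thus Algorithm 1 is correct for every group. Tameness is needed only to bound its running time.

### 6.2 Running time

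We return to the conventions of Section 5.1, with $k$ fixed. Let $\Gamma$ be tame on $U$. For $L\le\Gamma$, write $h_L$ and $I_L$ for the functions of $L$, and call $h(c)-h_L(c)$ the *loss* of a user $c$.

We say that $L$ is *coherent* in $\Gamma$ if it is tame and, for all users $c,c'$,

$$I_L(c;c')>0\ \Longrightarrow\ I(c;c')>0\ \text{ and $c,c'$ have the same loss.}$$

A coherent subgroup of a coherent subgroup is coherent.

**Lemma 7.** *Every group reached from a tame group $\Gamma$ by descents is coherent in $\Gamma$. Each descent lowers $\delta|B|$ by at most $2\eta$.*

*Proof.* A giant step shrinks $B$ by a factor at least $R/2$, so there are boundedly many of them. A run of other steps ends with the stabiliser of a single block of the group with which the run began. It is therefore enough to treat two cases.

*The stabiliser $L$ of a block $z$.* By Lemma 1 we may treat $z$ as a point, and $L$ is tame. The loss of $c$ is $I(c;z)$. By (T2),

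$$I_L(c;c')=\max\{I(c;c'),I(c;z)\}-I(c;z).$$

If this is positive, then $I(c;c')>I(c;z)$. Two applications of Lemma 1(a) then give $I(c';z)=I(c;z)$.

*A giant step, $L=\Gamma_P$.* The group $\Gamma$ is tame on $U\cup Z$. Put $\zeta=\delta|Z|\ge2\eta$. For a tuple $D$, let $\Delta(D)$ be the support of the group induced on $Z$ by $\Gamma_D$. Then $I(z;D)$ equals $\zeta$ for $z\in\Delta(D)$, and $0$ otherwise.

By (T2), $\Delta(D)$ is the union of the supports of the entries of $D$. Distinct points of $Z$ have $I=0$. So Lemma 1(a) shows that $|\Delta(c)|\le1$ for every user $c$, and that

$$I(c;c')>0\ \Longrightarrow\ \Delta(c)=\Delta(c'). \tag{5}$$

Let $t=|\Delta(D)\cap P|$. By (F1), $|LD|/|\Gamma D|=|\Gamma_DP|/|\Gamma P|=\Theta(R^{-t})$. Hence

$$h_L(D)=h(D)-\eta\,|\Delta(D)\cap P|. \tag{6}$$

The tuples with a given value of $t$ form a fraction $O(R^{-t})$ of $\Gamma D$. So $\Gamma D$ splits into boundedly many $L$-orbits, which gives (T1).

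By (6), $h_L(c|D)=h(c|D)$, except when $\Delta(c)=\{z\}$ with $z\in P\setminus\Delta(D)$. In that case it is smaller by $\eta$. So (T2) needs checking only when $\Delta(c)=\{z\}$ with $z\in P\cap\Delta(D)$. An entry $a$ of $D$ with $z\in\Delta(a)$ has $h_L(c|a)=h(c|a)\le h(c)-\zeta$, by Lemma 1(a). Any other entry has $h(c|a)=h(c)$ and $h_L(c|a)=h(c)-\eta$, by (5). Both minima are thus attained at entries of the first kind, and (T2) follows.

Finally, (6) gives $I_L\le I$. So coherence follows from (5) and (6).

A giant step lowers $\delta|B|$ by $\eta$. In any other step $|Z|\le R^2$, by Proposition 1(b), and $B$ shrinks by the factor $|Z|$. ∎

For an orbit $O$ with representative $(a_1,\dots,a_t)$, let $H(\Gamma,O)=\max_ih(a_i)\le1$.

**Lemma 8.** *If $\Gamma$ is tame, then $\mathrm{Count}(\Gamma,O)$ makes at most $n^{H(\Gamma,O)+3\eta t+o(1)}$ calls in total.*

*Proof.* We use induction on $t$. The case $t=1$ is trivial. Write $H=H(\Gamma,O)$, and let $B_0$ be the orbit of first entries. The *phase* is the set of calls reached from this one by descents alone.

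Consider a call $(L,O')$ of the phase that does not split, with first orbit $B$. All entries of $O'$ have the same loss. Otherwise, separate the coordinates whose loss equals that of the first from the rest. The loss is constant on $L$-orbits, so by Lemma 7 the two projections are far for $L$. By Theorem 2, the call would split.

It follows that $H(L,O')=H-\delta(|B_0|/|B|)$. Every call of the phase other than the first has a parent that does not split. By Lemma 7, every call $(L,O')$ of the phase therefore satisfies

$$H(L,O')\le H-\delta(|B_0|/|B|)+2\eta.$$

A split makes $n^{\eta+o(1)}$ calls. These have tame groups, shorter tuples and no larger value of $H$. By induction, a call of the phase, together with all its descendants if it splits, accounts for at most

$$n^{\eta+H(L,O')+3\eta(t-1)+o(1)}\le\frac{|B|}{|B_0|}\,n^{H+3\eta t+o(1)}$$

calls.

The phase has depth $O(\log n)$. At each depth, any two of the sets $B$ are equal or disjoint. Calls with the same $B$ at that depth have the same group and distinct orbits, so their number is small by (T1). Hence the sum of $|B|/|B_0|$ over the phase is small, and the lemma follows. ∎

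*Proof of Theorem 1(a).* First reduce the number of generators to at most $n^2$. List the orbits of $G$ on $U^S$, and test one plan in each for eligibility. Return the sum of $\mathrm{Count}(G,O)$ over the eligible orbits $O$.

Fix $k$, and take any sequence of instances with $n\to\infty$. There are $n^{o(1)}$ orbits, and Lemma 8 bounds the number of calls by $n^{4+o(1)}$. All groups that occur are tame. So each call lists only $n^{o(1)}$ orbits at a time, and takes time $n^{O(1)}$ with an absolute exponent.

Hence there are an absolute constant $c$ and a threshold $n_0(k)$ such that the running time is at most $N^c$ whenever $n\ge n_0(k)$. Otherwise a sequence of counterexamples would violate these bounds. For $n<n_0(k)$, the number of eligibility tests and all the counting work are bounded by a function of $k$. ∎

## 7 Conclusions

Assuming (H), we determined exactly which symmetries of the constraints make WSP fixed-parameter tractable. There are two obstructions: too many patterns, and a large crossing factor. When both are absent, the valid plans can even be counted, by an algorithm that needs only generators of the group. The same criterion therefore separates the easy and hard cases of both deciding and counting.

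The result has two limitations. It concerns the family of *all* $G$-independent constraints, so a particular subfamily may be tractable even when the groups are not tame. Also, the limit argument gives no explicit bound on $f(k)$, and we make no claim about practical performance. It would be interesting to bound the running time explicitly in terms of $k$, $p_r(G)$ and $\chi_r(G)$.
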